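# Polynomial-Time Credible, Truthful, and Optimal Auctions Are Equivalent to One-Way Functions (for Smooth Priors and a Hidden Number of Bidders)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Weinberg used cryptographic commitments to build a fast single-item auction that is optimal, strategyproof, and credible, even when only the auctioneer knows the number of bidders. We prove that cryptography is necessary in this setting, and we identify the exact assumption.

Let values be i.i.d. from a smooth, strongly regular, efficiently computable distribution on $[0,1]$, such as the uniform distribution. Consider auctions in which, under honest play, losers pay nothing and the winner pays between zero and her value. A polynomial-time auction of this kind that is optimal, strategyproof, and credible, up to negligible error and against polynomial-size deviations, exists *if and only if one-way functions exist*. If they do, a constant number of rounds suffices.

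The proof also gives an unconditional bound. Against unbounded participants, achieving all three properties within $\varepsilon$ takes $(1/\varepsilon)^{\Omega(1)}$ rounds in expectation, even with randomization, fines, and public broadcast.

## 1 Introduction

An auction is *credible* if its auctioneer cannot profit from cheating that no bidder can detect. Akbarpour and Li [AL20] showed that the ascending auction is essentially the only deterministic auction that is optimal, strategyproof, and credible. The ascending auction is slow: with $k$-bit values it can take about $2^k$ rounds.

Ferreira and Weinberg [FW20] found a way around this. Bidders commit to their bids and then reveal them, and anyone who fails to reveal pays a fine. For MHR distributions, this two-round auction is credible against an auctioneer who cannot break the commitments, even one who invents fake bidders. Later work has extended the idea in several directions, again using cryptography.

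This leaves open whether cryptography is needed. The characterization in [AL20] does not settle the question, because cryptographic auctions escape it in three ways at once. They are randomized, they tolerate a small error, and they restrict computation. The first two relaxations might already be enough, especially together with fines. It is also unclear how to extract a cryptographic primitive from a credible auction. Credibility is one inequality about expected revenue, it promises no secrecy, and the ascending auction satisfies it unconditionally.

We answer the question in the model of [FW20], where bidders do not know how many bidders there are. Throughout, values are i.i.d. from a *smooth* distribution: one on $[0,1]$ that is strongly regular and has a positive, continuously differentiable density. Under honest play, losers pay nothing and the winner pays between zero and her value. Payments after misbehavior are unrestricted. Our results are as follows.

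- If the distribution is also efficiently computable, then a polynomial-time auction that is optimal, strategyproof, and credible (up to negligible error, against polynomial-size deviations) exists if and only if one-way functions exist (Theorem 4.1).
- Against unbounded participants, every randomized auction that achieves the three properties within $\varepsilon$ needs $(1/\varepsilon)^{\Omega(1)}$ expected rounds. For small markets the ascending auction is therefore optimal up to a polynomial (Theorem 4.2).
- These two lower bounds use credibility when there is one real bidder. For auctions that approximately reproduce Myerson's allocation and prices, credibility for any one fixed number of real bidders suffices (Theorem 4.3).

The deviations in our lower bounds can never be detected. The auctioneer adds one fake bidder, never aborts, and always produces a transcript that honest participants could have produced. Thus neither fines nor public broadcast can replace one-way functions.

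### 1.1 Brief Technical Overview

The auctioneer runs a fake bidder whose value lies in a window of width $w$ just above the optimal reserve. Because the reserve is optimal, this costs only $O(w^2)$. At any moment he may redraw the fake bidder's value and coins, conditioned on what the real bidders have seen, and keep the better draw. Credibility therefore makes him nearly indifferent among all fake values that remain plausible. If one-way functions do not exist, he can redraw in polynomial time.

The main task is to show that this indifference stalls the auction. Indifference alone does not keep values hidden. Two bidders' posteriors can be concentrated on interlaced grids, so that most bits of both values are known, while the auctioneer is still indifferent. We show instead that the grids cannot become coarse quickly. The fake bidder can take either seat, so each posterior constrains the other, and a message changes only one of them. It follows that a suitable measure of coarseness grows by only a small *additive* amount per message (Lemma 5.4). A multiplicative bound would rule out only logarithmically many rounds.

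Finally, a strategyproof auction may charge random prices that are correct only in expectation. We show that a bidder who redraws her own value and coins would exploit such prices (Lemma 6.2).

### 1.2 Related Work

The closest works are [AL20] and [FW20]. The characterization in [AL20] concerns deterministic, exactly optimal protocols on finite type spaces. It holds even when the number of bidders is known, so our results do not subsume it. Cryptographic constructions after [FW20] handle general distributions [EFW22], public broadcast [CFK24], and matroids [GZ25]. The negative results in [FW20, CFK24, GZ25] concern particular commit-and-reveal auctions.

Komo, Kominers, and Roughgarden [KKR24] study fake bidders in deterministic auctions. They rule out optimal, ex-post incentive compatible, weakly shill-proof auctions in which each bidder moves once. Chung, Wu, and Shi [CWS25] prove an impossibility for one-message auctions. They also prove an information-theoretic impossibility for an *ex-post* form of seller incentive compatibility, which even the ascending auction fails. We use the weaker Bayesian notion and allow many rounds. To our knowledge, no earlier work derives one-way functions from credibility.

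Hubáček, Nielsen, and Rosen [HNR13] identify the cryptographic assumptions needed to replace a mediator in two-player strategic games. Redrawing one's coins with an inverter goes back to Impagliazzo and Luby [IL89], and is central to attacks on coin flipping [HO14, BHT18]. Lemma 6.2 adapts the martingale reasoning of that literature [CI93]. Viewing a protocol as a martingale of posteriors that move one at a time is also standard [AH86, BGPW13]. The new ingredients are the reduction to a window at the reserve and the analysis in Section 5. Our positive direction is the auction of [FW20] with the commitments of [LP15], analyzed against all polynomial-size safe deviations.

### 1.3 Roadmap

Section 2 gives the model. Section 3 introduces our deviations, and Section 4 states the main results. Sections 5 and 6 prove the lower bounds, and Section 7 gives the construction. Two technical proofs appear in the appendix.

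## 2 Preliminaries

### 2.1 Auctions

One item is sold to $n$ bidders, whose values are drawn independently from $D$. An *auction* is a pair of randomized algorithms, one for the auctioneer and one shared by all bidders. The auctioneer's input is $n$. A bidder's input is her value. She learns $n$ and her own index only if the auctioneer tells her. A bidder who follows her algorithm is *truthful*, and an execution in which everyone follows their algorithm is *honest*.

**Communication and rounds.** In each round, every bidder sends a private message to the auctioneer, who then replies privately to each. Messages are finite strings of any length. The auctioneer ends the auction by telling each bidder $i$ her allocation $x_i\in\{0,1\}$ and her net payment $p_i$, where $\sum_i x_i\le1$.

We require $0\le p_i\le v_ix_i$ in every honest execution. In other executions payments are arbitrary, which permits deposits and fines. Let $\mathrm{Hon}_n$ be the honest expected revenue and $\mathrm{Rev}_n$ the revenue of Myerson's optimal auction.

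**Definition 2.1 (Safe deviation [AL20, FW20]).** A strategy for the auctioneer is *safe* if, for all values and coins of truthful bidders, it gives the item to at most one bidder, and each bidder's conversation and outcome could have been produced by the honest auctioneer with some number of other bidders using some strategies.

**Definition 2.2.** For $n$ bidders, an auction is:

- *$\varepsilon$-optimal* if $\mathrm{Hon}_n\ge \mathrm{Rev}_n-\varepsilon$.
- *$\varepsilon$-strategyproof* if, at every value profile, no bidder can raise her expected utility $\mathbb E[v_ix_i-p_i]$ by more than $\varepsilon$ by deviating alone.
- *$\varepsilon$-credible* if no safe deviation earns more than $\mathrm{Hon}_n+\varepsilon$ in expectation from truthful bidders.
- *$\varepsilon$-accurate* if $\mathbb E\sum_i(|x_i-x_i^*|+|p_i-p_i^*|)\le\varepsilon$ in the honest execution, where $(x^*,p^*)$ is Myerson's outcome.

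### 2.2 Computation and Cryptography

In a *polynomial-time auction*, both algorithms also receive a security parameter $1^k$. A bidder's algorithm reads only the $k$-bit truncation $\hat v$ of her value, and an honest execution takes time $\mathrm{poly}(k,n)$.

Such an auction is *computationally* $\varepsilon(k)$-strategyproof, or $\varepsilon(k)$-credible, if every deviation computed by polynomial-size randomized circuits obeys the corresponding bound for all large $k$. A deviating bidder's circuit may read the truncated value profile. Optimality and accuracy are likewise required for all large $k$. We omit $\varepsilon$ when a property holds for every inverse polynomial $\varepsilon$.

One-way functions and computational indistinguishability are defined against polynomial-size circuits. We use two published results.

**Theorem 2.3 ([IL89]).** *Suppose one-way functions do not exist. Let $\Phi_k$ be a function on $\mathrm{poly}(k)$ bits that is computable in time $\mathrm{poly}(k)$, and let $q$ be a polynomial. Then there are polynomial-size randomized circuits $\mathrm{Inv}_k$ such that, for infinitely many $k$ and uniform $\omega$, the pairs $(\omega,\Phi_k(\omega))$ and $(\mathrm{Inv}_k(\Phi_k(\omega)),\Phi_k(\omega))$ are within statistical distance $1/q(k)$.*

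**Theorem 2.4 ([LP15]).** *If one-way functions exist, there is a constant-round, tag-based commitment scheme that is perfectly complete, statistically binding, and concurrently non-malleable.*

The last property concerns a polynomial-size adversary who receives polynomially many commitments while making polynomially many of its own. It chooses the schedule and all tags. Consider the list of values it commits to, with $\bot$ for any commitment that is invalid or reuses the tag of one it receives. For any two choices of the values committed to the adversary, the resulting lists are computationally indistinguishable.

### 2.3 Virtual Values

Let $D$ have CDF $F$, density $f$, and virtual value $\varphi(v)=v-(1-F(v))/f(v)$.

**Definition 2.5.** $D$ is *smooth* if it is supported on $[0,1]$, its density is positive and continuously differentiable there, and $\varphi'\ge\alpha$ for some $\alpha>0$. Its reserve $r=\varphi^{-1}(0)$ then lies in $(0,1)$. A smooth $D$ is *computable* if, in time $\mathrm{poly}(k)$, one can compute $r$ within $2^{-k}$ and sample $\hat v$ within statistical distance $2^{-k}$.

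Myerson's auction is the second-price auction with reserve $r$ [Mye81]. With reserve $b$, the second-price auction earns $\mathbb E[\varphi(\max_i v_i)\mathbf 1(\max_i v_i>b)]$. Since $\varphi(r)=0$, for $b\ge r$ this equals
$$\mathrm{Rev}_n-O((b-r)^2).\tag{1}$$
Hidden constants may depend on $D$ and $n$. In Sections 5 and 6 they do not depend on the auction.

## 3 Resampling Deviations

**Example.** Take a commit-and-reveal auction with one real bidder and one fake bidder. Suppose commitments are perfectly hiding. After seeing the real bid, an unbounded auctioneer can draw a second fake value that opens the same commitment, and use the more profitable of the two. Suppose instead that commitments are perfectly binding. Then the real bidder's commitment already determines her bid, so he can choose between two fake values before committing. Both attacks redraw the fake bidder conditioned on the real bidder's view. They differ only in timing.

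We now define this attack for an arbitrary auction. Consider the honest execution with $n+1$ bidders. Divide each round into $n+2$ *steps*: the bidders speak in order, and then the auctioneer replies. Steps after termination are empty. Let $T_t$ be the transcript after $t$ steps. A bidder's *seed* is her value and coins, and the auctioneer's seed is his coins.

**Observation 3.1.** *Given $T_t$, the seeds are independent, and a bidder's conditional law depends only on her own conversation. If the participants are split into two groups, the groups' seeds are independent given the messages exchanged between the groups so far.*

*Proof.* A given list of messages occurs exactly when each participant (or group) produces its outgoing messages when fed its incoming ones. This is a product event in the seeds. ∎

Let $w\le(1-r)/4$ be a power of two, and let $a$ be the least multiple of $w$ with $a\ge r$. The *window* is $I=[a,a+w)$, which has probability $\Theta(w)$.

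Fix a seat $j$ for the fake bidder, and call the other $n$ bidders *real*. We use the following notation.

- $b=v_j$, and $\mathbb E_j$ is expectation in the honest execution conditioned on $b\in I$.
- $s$ consists of the seeds of bidder $j$ and the auctioneer, and $u$ consists of the real bidders' seeds.
- $V_t$ is the real bidders' conversations after $t$ steps, and $Y$ is their total payment.

When $n=1$, write $(v,x,p)$ for the real bidder's value and outcome. Let $U(z,b)$ be her truthful expected utility with value $z$ against value $b$, and let $Z=bx-p$.

**Lemma 3.2.** *For every $j$ and $t$:*

*(a) If the auction is $\varepsilon$-credible for $n$ bidders, then*
$$\mathbb E_j\big|\mathbb E_j[Y\mid V_t,s]-\mathbb E_j[Y\mid V_t]\big|\le 2(\mathrm{Hon}_n+\varepsilon-\mathbb E_j[Y])+w^2.$$

*(b) If $n=1$ and the auction is $\varepsilon$-strategyproof for two bidders, then*
$$\mathbb E_j\big|\mathbb E_j[Z\mid V_t,b,u]-\mathbb E_j[Z\mid V_t,b]\big|\le 2\,\mathbb E_j[U(b,b)+\varepsilon-Z]+w^2.$$

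*Proof.* (a) Facing $n$ bidders, the auctioneer draws $s$ conditioned on $b\in I$ and simulates the $(n+1)$-bidder auction for $t$ steps. He then draws $s'$ from the law of $s$ given $V_t$. He continues with whichever seed has the larger value of $g(\cdot)=\mathbb E_j[Y\mid V_t,s=\cdot\,]$.

Both seeds are consistent with $V_t$. The real bidders therefore see exactly the honest execution determined by $u$ and the chosen seed, so the deviation is safe.

Given $V_t$, the variables $s,s',u$ are independent. The expected revenue is thus
$$\mathbb E_j\max\{g(s),g(s')\}=\mathbb E_j[Y]+\tfrac12\mathbb E_j|g(s)-g(s')|\ge \mathbb E_j[Y]+\tfrac12\mathbb E_j\big|g(s)-\mathbb E_j[Y\mid V_t]\big|,$$
by Jensen's inequality. Credibility bounds this by $\mathrm{Hon}_n+\varepsilon$.

(b) At the profile $(b,b)$, the real bidder's utility is $Z$. She draws a seed $u$ containing a fresh value from $D$, and follows it for $t$ steps. She then redraws it given $V_t$, and keeps the seed with the larger value of $\mathbb E_j[Z\mid V_t,b,u=\cdot\,]$. Her expected utility is at most $U(b,b)+\varepsilon$. Apply the calculation in (a) conditionally on $b$, and average over $b$. ∎

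The term $w^2$ leaves room for the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *Suppose $D$ is computable and one-way functions do not exist. Fix $n$, a polynomial-time auction, and widths with $1/w(k)\le\mathrm{poly}(k)$. There is an infinite set of $k$ on which both parts of Lemma 3.2 hold, for all $j$ and $t$, assuming only the computational versions of their hypotheses.*

## 4 Main Results

All three theorems refer to the model of Section 2.1, where bidders do not know $n$ and honest payments satisfy $0\le p_i\le v_ix_i$.

**Theorem 4.1.** *Let $D$ be smooth and computable. The following are equivalent.*

1. *One-way functions exist.*
2. *Some constant-round polynomial-time auction is computationally optimal, strategyproof, and credible for every fixed number of bidders.*
3. *Some polynomial-time auction is computationally optimal, strategyproof, and credible for one bidder and for two bidders.*

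Necessity follows from a quantitative bound.

**Theorem 4.2.** *For every smooth $D$ there is $c>0$ with the following property. Suppose an auction is $\varepsilon$-optimal, $\varepsilon$-strategyproof, and $\varepsilon$-credible for one bidder and for two bidders. Let $R$ be its expected number of rounds in the honest two-bidder execution. Then*
$$\varepsilon\ge cR^{-84}.$$
*If $D$ is computable and one-way functions do not exist, the same inequality holds for infinitely many $k$ for every polynomial-time auction that satisfies the computational versions of the hypotheses.*

The next theorem shows that the obstacle is not confined to markets with a lone real bidder.

**Theorem 4.3.** *For every smooth $D$ and every $n\ge1$ there is $c>0$ with the following property. Suppose an auction is $\varepsilon$-accurate for $n$ and for $n+1$ bidders, and $\varepsilon$-credible for $n$ bidders. Let $R$ be its expected number of rounds in the honest $(n+1)$-bidder execution. Then*
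$$\varepsilon\ge cR^{-21}.$$
*The computational statement of Theorem 4.2 holds here as well.*

We have not optimized the exponents, but the true dependence is polynomial. For fixed $n$, the ascending auction with increment $1/R$ is strategyproof and $O(1/R)$-accurate. It is also $O(1/R)$-credible: truthful bidding remains a best response under every safe deviation, so no such deviation earns more than $\mathrm{Rev}_n$.

The lower bounds also apply with public broadcast. Model a broadcast as a message that the auctioneer forwards to everyone. Our deviations show all real bidders one common honest execution, so they respect this forwarding. They do need a fake bidder, and we leave open the case where bidders know $n$.

## 5 An Indifferent Auctioneer Stalls the Auction

For a fake seat $j$, let $M(b)$ be the revenue of the second-price auction with reserve $b$ among the real bidders. When $v_j=b\in I$, this is what the real bidders pay in Myerson's $(n+1)$-bidder auction.

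**Proposition 5.1.** *For every smooth $D$, $n\ge1$, and $K\ge1$, there is $c_0>0$ with the following property. If the honest $(n+1)$-bidder execution takes $R$ rounds in expectation and $w\le c_0R^{-7}$, then the following cannot both hold.*

*(i) The allocation differs from Myerson's with probability at most $Kw^3$.*

*(ii) For each $j\in\{1,2\}$ and each $t$, some function $\kappa$ satisfies*
$$\mathbb E_j\big|\mathbb E_j[M(b)\mid V_t,b]-\kappa(V_t)\big|\le K(t+1)w^2.$$

For the rest of this section we assume (ii), and hidden constants may also depend on $K$.

Call a value *low* if it is below $a$, and *high* if it is at least $a+w$. Let $\mu_i^t$ be the law of $v_i$ given $T_t$ in the unconditioned honest execution. Let $\lambda_i^t$ and $\theta_i^t$ be its masses on low and high values. We drop the superscript when it is clear.

There are countably many transcripts, so each $\mu_i^t$ has a density. Each is a martingale in $t$. By Observation 3.1, it changes only when bidder $i$ speaks.

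For a function $\Psi$ on $I$, define
$$[\Psi]_\mu=\inf_{c\in\mathbb R}\int_I|\Psi-c|\,d\mu.$$
This is a seminorm in $\Psi$ and is concave in $\mu$. For $b\in I$, set
$$\psi_b(v)=(b-a-w)\mathbf 1(v\text{ is high})+a\mathbf 1(b<v<a+w),\qquad Q_i^t(b)=\int\psi_b\,d\mu_i^t,$$
$$C_j^t(b)=\sum_{i\ne j}Q_i^t(b)\prod_{l\ne i,j}\lambda_l^t.$$
To first order, $C_j^t(b)$ is the expected effect of lowering the fake bid from $a+w$ to $b$.

**Lemma 5.2.** *For $j\in\{1,2\}$, we have $\mathbb E\,[C_j^t]_{\mu_j^t}=O((t+1)w^3)$.*

*Proof.* Fix $b\in I$ and consider the error
$$M(b)-M(a+w)-\sum_{i\ne j}\psi_b(v_i)\prod_{l\ne i,j}\mathbf 1(v_l\text{ is low}).$$
If no real value lies in $I$, the error is almost surely zero. If exactly one does, which has probability $O(w)$, the error is at most $w$ in absolute value. The remaining case has probability $O(w^2)$ and bounded error. So the expected absolute error is $O(w^2)$.

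Given $(V_t,b)$, the real values have law $\prod_{i\ne j}\mu_i^t$. Hence (ii) gives
$$\mathbb E_j|C_j^t(b)-\kappa'(V_t)|=O((t+1)w^2),$$
where $\kappa'(V_t)=\kappa(V_t)-\mathbb E[M(a+w)\mid V_t]$. Multiplying the left side by $\Pr[v_j\in I]=O(w)$ turns it into $\mathbb E\int_I|C_j^t-\kappa'|\,d\mu_j^t$. ∎

Different bidders' terms in $C_j^t$ could cancel. Since bidders speak one at a time, such cancellation builds up slowly. Let $\Lambda^t=\prod_{l\ge3}\lambda_l^t$.

**Lemma 5.3.** *We have $\mathbb E\,[\Lambda^tQ_1^t]_{\mu_2^t}=O((t+1)^2w^3)$, and likewise with bidders 1 and 2 exchanged.*

*Proof.* Call the left side $e_t$. Since $1-F(r)=rf(r)$, throughout $I$ we have
$$(Q_1^0)'(b)=1-F(a+w)-af(b)=O(w).\tag{2}$$
So $Q_1^0$ varies by $O(w^2)$ on $I$, and $e_0=O(w^3)$. Now consider who speaks at step $t+1$.

- If it is the auctioneer, nothing changes.
- If it is bidder 2, then $e_{t+1}\le e_t$ by concavity in $\mu_2$.
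- If it is a bidder $l\ge3$, only the nonnegative scalar $\lambda_l$ changes. It is a martingale, so $e_{t+1}=e_t$.
- If it is bidder 1, write $C_2=\Lambda Q_1+\lambda_1W$, where $W$ involves only bidders $l\ge3$. As in the previous case, $\mathbb E[\lambda_1W]_{\mu_2}$ is unchanged by the step. The triangle inequality, applied after and before the step, gives
$$e_{t+1}\le \mathbb E[C_2^{t+1}]_{\mu_2^{t+1}}+\mathbb E[\lambda_1W]_{\mu_2}\le \mathbb E[C_2^{t+1}]_{\mu_2^{t+1}}+\mathbb E[C_2^{t}]_{\mu_2^{t}}+e_t.$$

Summing over steps and applying Lemma 5.2 completes the proof. ∎

The next lemma is the center of the argument. It concerns the window rescaled to $[0,1]$. For finite atomless measures $\nu_1,\nu_2$ on $[0,1]$, define the continuous functions $A_i(y)=y+\nu_i((y,1])$. For $y<y'$,
$$A_i(y')-A_i(y)=y'-y-\nu_i((y,y']).\tag{3}$$
Call the pair *$\delta$-balanced* if there are constants $c_1,c_2$ with
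$$\nu_2\{|A_1-c_1|>\delta\}\le\delta\qquad\text{and}\qquad\nu_1\{|A_2-c_2|>\delta\}\le\delta.$$
The *oscillation* of a function on an interval is its maximum minus its minimum.

For intuition, let the two measures put mass $\Delta$ near each point of two interlaced grids of spacing $\Delta$. Each $A_i$ is then a sawtooth of height about $\Delta$ that is nearly constant on the other grid. So balance alone does not force small oscillation. It does force the two oscillations to match.

**Lemma 5.4.** *Let $(\nu_1,\nu_2)$ be $\delta$-balanced, with $\delta>0$. Suppose $A_2$ has oscillation at most $\Delta$ on a closed interval $J\subseteq[0,1]$. Let $J'$ be $J$ with length $\Delta+2\delta$ removed from each end. Then $A_1$ has oscillation at most $\Delta+6\delta$ on $J'$.*

*Proof.* By (3), every subinterval of $J$ of length $\Delta+2\delta$ has $\nu_2$-mass at least $2\delta$. It therefore contains a point where $|A_1-c_1|\le\delta$. So every point of $J'$ has such a point of $J$ on each side.

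Let $h^+=\max_{J'}(A_1-c_1)$ be attained at $y$, and suppose $h^+>2\delta$. Let $(y_-,y_+)\subseteq J$ be the maximal interval around $y$ on which $A_1>c_1+\delta$. Its $\nu_2$-mass is at most $\delta$, and $A_1=c_1+\delta$ at both endpoints. By (3),
$$y-y_-\ge h^+-\delta\qquad\text{and}\qquad\nu_1((y,y_+))\ge h^+-\delta>\delta.$$
The second inequality gives a point $z\in(y,y_+)$ with $|A_2(z)-c_2|\le\delta$. The first, together with (3), gives $A_2(z)-A_2(y_-)\ge h^+-2\delta$. Therefore
$$h^+\le\Delta+2\delta\qquad\text{and}\qquad\min_JA_2\le c_2-h^++3\delta.$$

Let $h^-=\max_{J'}(c_1-A_1)$. Reflecting both measures about $1/2$ replaces $A_i(y)$ by a constant minus $A_i(1-y)$. So if $h^->2\delta$, the same argument gives
$$h^-\le\Delta+2\delta\qquad\text{and}\qquad\max_JA_2\ge c_2+h^--3\delta.$$

The oscillation of $A_1$ on $J'$ is $h^++h^-$. If both terms exceed $2\delta$, the bounds on $\min_JA_2$ and $\max_JA_2$ give $h^++h^-\le\Delta+6\delta$. Otherwise $h^++h^-\le\Delta+4\delta$. ∎

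**Proof of Proposition 5.1.** Let $H$ be the event that bidders 1 and 2 are high and all other bidders are low. Then $\pi=\Pr[H]=\Omega(1)$ and $\Pr[H\mid T_t]=\Lambda\theta_1\theta_2$.

For $i\in\{1,2\}$, we have $\theta_i^t>0$ almost surely given $H$. Define measures on $[0,1]$ by
$$\nu_i^t(E)=\frac{a\,\mu_i^t(a+wE)}{w\,\theta_i^t},$$
and let $A_i^t$ be the associated functions. Then $Q_i^t(a+wy)=w\theta_i^t(A_i^t(y)-1)$. Using the same bracket notation on $[0,1]$,
$$[\Lambda Q_1]_{\mu_2}=\frac{w^2}{a}\,\Lambda\theta_1\theta_2\,[A_1]_{\nu_2}.$$
Lemma 5.3 therefore gives
$$\mathbb E\big[\,[A_1^t]_{\nu_2^t}\ \big|\ H\big]=O((t+1)^2w),\tag{4}$$
and likewise with 1 and 2 exchanged.

Set $L=(n+2)\lceil4R/\pi\rceil=O(R)$ and $\delta=1/(36L^2)$. Given $H$, the auction ends within $L$ steps with probability at least $3/4$, by Markov's inequality.

The pair $(\nu_1^t,\nu_2^t)$ is $\delta$-balanced whenever both $[A_1^t]_{\nu_2^t}$ and $[A_2^t]_{\nu_1^t}$ are below $\delta^2$. By (4), Markov's inequality, and a union bound, the probability given $H$ that balance fails at some $t\le L$ is $O(L^3w/\delta^2)=O(R^7w)$. For small $c_0$ this is at most $1/4$.

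So with probability at least $1/2$ given $H$, the transcript $T_L$ is *good*: the auction has ended, and the pair was balanced at every step.

We claim that along a good transcript, for all $t\le L$, both $A_1^t$ and $A_2^t$ have oscillation at most $(6t+1)\delta$ on $[9L\delta t,\,1-9L\delta t]$. At $t=0$, (2) shows that the oscillation is $O(w)$, which is at most $\delta$ for small $c_0$. At each later step at most one of the two functions changes. Apply Lemma 5.4 to the new pair, with the unchanged function in the role of $A_2$. The oscillation bound grows by $6\delta$, and the interval shrinks at each end by $(6t+3)\delta\le9L\delta$. This proves the claim.

At $t=L$, both oscillations are at most $1/4$ on $[1/4,3/4]$. By (3), both $\nu_1^L$ and $\nu_2^L$ have mass at least $1/4$. In other words, the auction has ended while each of the two bidders may still have a value in the window.

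At least one of bidders 1 and 2 loses. Without loss of generality, the set $G$ of good transcripts in which bidder 1 loses satisfies $\Pr[G\mid H]\ge1/4$. Then
$$\Pr[T_L\in G,\ v_1\text{ high},\ v_2\in I,\ \text{all others low}]=\mathbb E[\mathbf 1_G\Lambda\theta_1\mu_2(I)]\ge\frac{w}{4a}\mathbb E[\mathbf 1_G\Lambda\theta_1\theta_2]\ge\frac{\pi w}{16}.$$
On this event Myerson's auction gives the item to bidder 1. For small $c_0$ we have $\pi w/16>Kw^3$, so (i) fails. ∎

## 6 Credibility Forces Indifference

We now verify conditions (i) and (ii), with a constant $K$ that depends only on $D$ and $n$. Given this $K$, let $w$ be the largest power of two not exceeding $c_0R^{-7}$, where we take $c_0\le(1-r)/4$. Thus $w=\Theta(R^{-7})$.

For the computational statements, $R(k)\le\mathrm{poly}(k)$, so Lemma 3.3 applies. We run the same arguments at each large $k$ in the infinite set that it provides.

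**Proof of Theorem 4.3.** Suppose $\varepsilon\le w^3$. Accuracy gives (i). It also gives $\mathrm{Hon}_n\le\mathrm{Rev}_n+\varepsilon$ and
$$\mathbb E_j|Y-M(b)|\le\varepsilon/\Pr[b\in I]=O(w^2).$$
By (1), $\mathbb E_j[Y]\ge\mathrm{Rev}_n-O(w^2)$. So the bound in Lemma 3.2(a) is $O(w^2)$. Since $b$ is part of $s$, Jensen's inequality gives
$$\mathbb E_j\big|\mathbb E_j[Y\mid V_t,b]-\mathbb E_j[Y\mid V_t]\big|=O(w^2).$$
Hence (ii) holds with $\kappa=\mathbb E_j[Y\mid V_t]$, contradicting Proposition 5.1. Therefore $\varepsilon>w^3=\Omega(R^{-21})$. ∎

Theorem 4.2 does not assume accuracy, so we must first recover the allocation and the prices from incentives. The following approximate form of Myerson's payment identity is proved in Appendix B.

**Lemma 6.1.** *In an $\varepsilon$-strategyproof auction with $0<\varepsilon\le1$, fix a bidder and the other values. Let $\bar x(z)$ and $U(z)$ be her winning probability and expected utility when she is truthful with value $z$. Then, for every $v$,*
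$$U(v)=\int_0^v\bar x(z)\,dz\pm O(\sqrt\varepsilon).$$
*Consequently $\mathrm{Hon}_n=\mathbb E\sum_i\varphi(v_i)x_i\pm O(\sqrt\varepsilon)$. Under computational $\varepsilon$-strategyproofness, the same holds for all large $k$.*

**Lemma 6.2.** *Under the hypotheses of Theorem 4.2, if $\varepsilon\le w^{12}$, then (i) and (ii) hold for $n=1$ with a constant $K$ depending only on $D$.*

*Proof.* We may take $\varepsilon=w^{12}$.

*The allocation.* By Lemma 6.1 and near-optimality, the two-bidder auction loses $O(w^6)$ expected virtual welfare relative to Myerson's. The loss is nonnegative in every execution. Except with probability $O(w^3)$, the numbers $v_1,v_2,r$ are pairwise at least $w^3$ apart. In that case a wrong allocation loses at least $\alpha w^3$. So the allocation is wrong with probability $O(w^3)$, which is (i).

*Expected prices.* Fix $j$. Let $x^*=\mathbf 1(v>b)$, so that $M(b)=bx^*$. Let $e(b)=\Pr[x\ne x^*\mid b]$. By (i), $\mathbb E_j[e(b)]=O(w^2)$.

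Since $f$ is bounded below, Lemma 6.1 gives, for every $z$ and every $b\in I$,
$$U(z,b)=(z-b)^+\pm O(e(b)+w^2).$$
Substituting this into $\mathbb E[p\mid b]=\mathbb E[vx-U(v,b)\mid b]$ yields
$$\mathbb E[p\mid b]=b(1-F(b))\pm O(e(b)+w^2).$$
Together with (1), these estimates give
$$\mathbb E_j[U(b,b)]=O(w^2),\qquad \mathbb E_j\big|\mathbb E_j[Z\mid b]\big|=O(w^2),\qquad \mathbb E_j[p]\ge\mathrm{Rev}_1-O(w^2).$$
Lemma 6.1 also gives $\mathrm{Hon}_1\le\mathrm{Rev}_1+O(w^2)$. So Lemma 3.2 shows that, for all $t$,
$$\mathbb E_j\big|\mathbb E_j[p\mid V_t,s]-\mathbb E_j[p\mid V_t]\big|=O(w^2),\tag{5}$$
$$\mathbb E_j\big|\mathbb E_j[Z\mid V_t,b,u]-\mathbb E_j[Z\mid V_t,b]\big|=O(w^2).\tag{6}$$
By Jensen's inequality, (5) remains true with $b$ in place of $s$.

*Conditional prices.* Let $X_t=\mathbb E_j[Z\mid V_t,b]$. We have just seen that $\mathbb E_j|X_0|=O(w^2)$. We claim that $\mathbb E_j|X_{t+1}-X_t|=O(w^2)$ for every $t$.

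If the real bidder speaks at step $t+1$, then $V_{t+1}$ is a function of $(V_t,u)$. The claim follows from (6) and Jensen's inequality.

Otherwise $V_{t+1}$ is a function of $(V_t,s)$, and it suffices to show $\mathbb E_j|\mathbb E_j[Z\mid V_t,s]-X_t|=O(w^2)$. Write
$$Z=bx^*-p+b(x-x^*),$$
and compare the conditional expectations of each term given $(V_t,s)$ and given $(V_t,b)$. For $bx^*$ they are equal, because $v$ is independent of $s$ given $V_t$. For $p$, both are within $O(w^2)$ of $\mathbb E_j[p\mid V_t]$ in mean absolute value, by (5). The last term has mean absolute value $O(w^2)$. This proves the claim.

Hence $\mathbb E_j|X_t|=O((t+1)w^2)$. Finally, $M(b)=p+Z-b(x-x^*)$. Conditioning this identity on $(V_t,b)$ and using (5) gives (ii) with $\kappa=\mathbb E_j[p\mid V_t]$. ∎

**Proof of Theorem 4.2.** Lemma 6.2 and Proposition 5.1 give $\varepsilon>w^{12}=\Omega(R^{-84})$. ∎

## 7 One-Way Functions Suffice

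We adapt the deferred revelation auction of [FW20] and their argument for bounded values. They restrict the auctioneer to deviations that use commitments in the intended way. We replace that restriction by a reduction to Theorem 2.4.

Let $\hat r$ be a multiple of $2^{-k}$ with $r\le\hat r\le r+O(2^{-k})$.

**Definition 7.1.** The auction proceeds as follows.

- *Setup.* The auctioneer sends each bidder $1^n$ and her index.
- *Commitment.* For each ordered pair $i\ne j$, bidder $i$ commits to $\hat v_i$ with receiver $j$ and tag $(i,j)$. The auctioneer relays all sessions in parallel.
- *Revelation.* Each bidder sends a $k$-bit bid and the coins she used as a committer. She is *revealed* if this bid and these coins reproduce all of her messages as a committer. The auctioneer forwards each revealed bid, with the coins of the relevant session, to each receiver.
- *Resolution.* Run the second-price auction with reserve $\hat r$ on the revealed bids, breaking ties by index. If there is a winner, every unrevealed bidder pays her a fine of $1$.

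**Proposition 7.2.** *Let $D$ be smooth and computable. With the commitments of Theorem 2.4, this auction runs in polynomial time and a constant number of rounds. For every fixed $n$, it is $O(2^{-k})$-accurate, $2^{-k}$-strategyproof, and computationally credible.*

*Proof.* The honest outcome is the second-price outcome on truncated values, which gives accuracy and $0\le p_i\le v_ix_i$. A truthful bidder is revealed whatever the other bidders do. So a deviating bidder either is unrevealed and has utility at most zero, or bids in a second-price auction against fixed bids. She gains at most $2^{-k}$.

Now fix a polynomial-size safe deviation. For a real bidder $i$, let $\beta_i$ be the maximum of $\hat r$ and the values validly committed to her. By safety and completeness, every opening forwarded to her is valid. By statistical binding, except with negligible probability, each opens to the committed value. Safety then has two consequences.

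- If $\hat v_i>\beta_i$, she wins. So this happens for at most one real bidder.
- Her payment satisfies $p_i\le\beta_i\mathbf 1(\hat v_i\ge\beta_i)$. If she loses, she pays nothing. If she wins and sees an unrevealed bidder, the fine covers the price. Otherwise she pays $\beta_i\le\hat v_i$.

Let $\varphi^+=\max\{\varphi,0\}$, and define
$$g_v(\beta)=\beta\,\mathbf 1(\hat v\ge\beta)-\varphi^+(v)\,\mathbf 1(\hat v>\beta).$$
Since $\mathrm{Rev}_n=\mathbb E\max_i\varphi^+(v_i)$, the deviation earns at most
$$\mathrm{Rev}_n+\sum_i\mathbb E[g_{v_i}(\beta_i)]+\mathrm{negl}(k).$$

Fix $i$ and a value profile. Until bidder $i$ finishes her commitment phase, the auctioneer and the other bidders together form an adversary as in Theorem 2.4. The tags on her incoming commitments differ from all of her outgoing tags.

Let $\beta_i^0$ be the counterpart of $\beta_i$ when she commits to $0$ instead. The test $g_{v_i}$ is bounded, and a small circuit computes it to $k$ bits once $\hat v_i$ and $\varphi^+(v_i)$ are hardwired. Non-malleability therefore gives
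$$\mathbb E[g_{v_i}(\beta_i)]\le\mathbb E[g_{v_i}(\beta_i^0)]+\mathrm{negl}(k).$$
This holds uniformly over profiles, since a violating profile could be hardwired for each $k$.

The law of $\beta_i^0$ does not depend on $v_i$. For each fixed multiple $\beta\ge r$ of $2^{-k}$, the identity $\beta(1-F(\beta))=\mathbb E[\varphi(v)\mathbf 1(v\ge\beta)]$ gives
$$\mathbb E_v[g_v(\beta)]=\mathbb E\big[\varphi(v)\mathbf 1(\beta\le v<\beta+2^{-k})\big]=O(2^{-k}).$$
So the deviation earns at most $\mathrm{Rev}_n+\mathrm{negl}(k)$, while honesty earns $\mathrm{Rev}_n-O(2^{-k})$. ∎

**Proof of Theorem 4.1.** Proposition 7.2 shows that statement 1 implies statement 2, which in turn implies statement 3. Assume statement 3. Then $R(k)\le k^d$ for some $d\ge1$ and all large $k$. The computational hypotheses of Theorem 4.2 hold with $\varepsilon(k)=k^{-85d}$, which is below $cR(k)^{-84}$ for all large $k$. Hence one-way functions exist. ∎

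## References

[AH86] R. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 1986.

[AL20] M. Akbarpour and S. Li. Credible auctions: A trilemma. *Econometrica*, 88(2), 2020.

[BGPW13] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. *STOC*, 2013.

[BHT18] I. Berman, I. Haitner, and A. Tentes. Coin flipping of any constant bias implies one-way functions. *Journal of the ACM*, 65(3), 2018.

[CFK24] T. Chitra, M. V. X. Ferreira, and K. Kulkarni. Credible, optimal auctions via public broadcast. *AFT*, 2024.

[CI93] R. Cleve and R. Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.

[CWS25] H. Chung, K. Wu, and E. Shi. Foundations of platform-assisted auctions. arXiv:2501.03141, 2025.

[EFW22] M. Essaidi, M. V. X. Ferreira, and S. M. Weinberg. Credible, strategyproof, optimal, and bounded expected-round single-item auctions for all distributions. *ITCS*, 2022.

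[FW20] M. V. X. Ferreira and S. M. Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. *EC*, 2020.

[GZ25] A. Ganesh and Q. Zhang. Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592, 2025.

[HNR13] P. Hubáček, J. B. Nielsen, and A. Rosen. Limits on the power of cryptographic cheap talk. *CRYPTO*, 2013.

[HO14] I. Haitner and E. Omri. Coin flipping with constant bias implies one-way functions. *SIAM Journal on Computing*, 43(2), 2014.

[IL89] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[KKR24] A. Komo, S. D. Kominers, and T. Roughgarden. Shill-proof auctions. arXiv:2404.00475, 2024.

[LP15] H. Lin and R. Pass. Constant-round nonmalleable commitments from any one-way function. *Journal of the ACM*, 62(1), 2015.

[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

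## Appendix A: Resampling in Polynomial Time

**Proof of Lemma 3.3.** Executions depend only on truncated values, so seeds are strings of polynomial length.

*The inverter.* Define $\Phi_k$ as follows. It uses its input to sample all seeds of an $(n+1)$-bidder execution, together with a random triple $(j,t,\ell)$. Here $j$ is a seat, $t$ is at most the polynomial bound on the number of steps, and $\ell\le k$. Every triple has inverse polynomial probability. The output is
$$(j,\ t,\ \ell,\ \text{the first $\ell$ bits of }v_j,\ V_t).$$

Let $\tau$ be any inverse polynomial, and apply Theorem 2.3 with a large enough $q$. The triple is part of the output, and the sampler for $D$ has error $2^{-k}$. So for infinitely many $k$, and for all triples at once, the inverter samples the seeds from their true conditional law with average statistical error at most $\tau$.

If $\ell\ge\log_2(1/w)$, the event $v_j\in I$ is determined by the output. Conditioned on this event, the average error is $O(\tau/w)$.

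*The deviations.* The auctioneer uses $\ell=\log_2(1/w)$, and the bidder uses $\ell=k$. Each plays the first $t$ steps as in Lemma 3.2. The auctioneer draws his initial fake value by rejection sampling, and uses $a$ if $\Theta(k/w)$ attempts all fail.

After step $t$, the deviator calls the inverter $N+1$ times. The first call supplies a candidate for the deviator's own seed. The other calls supply $N$ seeds for the opposite side. The deviator estimates the payoffs of the old seed and of the candidate by simulating complete executions against these $N$ seeds. The bidder uses $\hat bx-p$ in place of $Z$.

The deviator switches only if the candidate has the higher estimate *and reproduces all messages the deviator has sent in $V_t$*. This check makes the auctioneer's deviation safe for every $k$, even when the inverter fails.

*The loss.* With exact conditional samples, each estimate has expected absolute error at most $N^{-1/2}$. Choosing by the estimates then loses at most $2N^{-1/2}$ relative to Lemma 3.2. Replacing exact samples by the inverter costs a further $O(N\tau/w)$. Truncation and the initial sampling cost a negligible amount. For the bidder these bounds are averages over $b\in I$, which is all that part (b) uses.

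Choose $N=\Theta(w^{-4})$, and then an inverse polynomial $\tau$, so that the total loss is at most $w^2/2$. Both deviations have polynomial size.

Finally, for each $k$ and each part of Lemma 3.2, hardwire a pair $(j,t)$ that violates the inequality, if there is one. The corresponding deviation then gains more than $\varepsilon(k)$ (for the bidder, at some profile $(b,b)$). By the computational hypotheses, this happens for only finitely many $k$. Removing them leaves the required infinite set. ∎

## Appendix B: Omitted Proof from Section 6

**Proof of Lemma 6.1.** A bidder with value $v$ can run her algorithm on $z$. Hence, for all $v$ and $z$,
$$U(v)\ge U(z)+(v-z)\bar x(z)-\varepsilon.$$
In the computational setting this holds for all large $k$, since a violating misreport could be hardwired. It implies $|U(v)-U(z)|\le|v-z|+\varepsilon$. Our assumption on honest payments gives $0\le U(z)\le z$.

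Let $\gamma=\sqrt\varepsilon$. The claim is immediate for $v\le\gamma$. Otherwise, for $z\in[0,v-\gamma]$,
$$\gamma\bar x(z)-\varepsilon\le U(z+\gamma)-U(z)\le\gamma\bar x(z+\gamma)+\varepsilon.$$
Integrating over $z$ and dividing by $\gamma$ gives
$$\frac1\gamma\int_{v-\gamma}^vU-\frac1\gamma\int_0^\gamma U=\int_0^v\bar x\pm2\gamma.$$
The left side is $U(v)\pm O(\gamma)$, which proves the first claim.

Her expected payment at value $v$ is $v\bar x(v)-U(v)$. By Fubini's theorem,
$$\mathbb E\Big[v\bar x(v)-\int_0^v\bar x\Big]=\mathbb E[\varphi(v)\bar x(v)].$$
Averaging over the other values and summing over bidders proves the second claim. ∎
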